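# Subspace clustering with many clusters: Sharp thresholds & recovery without labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of $k$ Gaussians whose centroids are supported on a common fraction $\rho$ of the coordinates, observed through $\alpha$ samples per dimension. Pesce, Loureiro, Krzakala and Zdeborová predicted an information-theoretic threshold of order $\sqrt{k\rho\log(1/\rho)/\alpha}$ by sending first $\rho\to0$ and then $k\to\infty$. We determine the threshold, with its constant, for every joint scaling of $k$ and $\rho$. Their law holds for $k\ll\log(1/\rho)$. The threshold then grows linearly up to $k=2\sqrt{\alpha/\rho}$, and afterwards follows the Ingster–Donoho–Jin detection boundary up to $k=\alpha/\rho$. We also ask what is learned at the threshold. With many clusters, the relevant subspace passes there from being unknown to being almost entirely known, even when only a vanishing fraction of the samples can be labelled. Finally, we prove that the same detection boundary is the sharp threshold for learning the centroids when $k$ grows with the dimension, including at sub-extensive sparsity.

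## 1 Introduction

Subspace clustering combines two tasks: finding the few features that separate the groups, and assigning each sample to its group. The sparse Gaussian mixture of [1] is a solvable model for both. For many clusters and very sparse centroids, its statistical threshold was computed in [1] as $2\sqrt{k\rho\log(1/\rho)/\alpha}$. For dense centroids the prediction is $2\sqrt{k\log k/\alpha}$ [2]. The two expressions look alike, but they come from opposite ends of the $(k,\rho)$ plane. What lies between them? And when the threshold is crossed, which of the two tasks has become possible? We answer both questions. Over a wide range the threshold is not of order $\sqrt k$ even up to logarithms, and it marks the discovery of the subspace well before that of the labels.

## 2 Model & setting

Following [1], we observe
$$
X=\sqrt{\lambda/s}\;VU^\top+W\in\mathbb R^{d\times n},\qquad s=\rho d,
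$$
where $W$ has i.i.d. standard Gaussian entries. The rows of $U$ are i.i.d. and uniform on the vectors $u_c=e_c-\mathbf 1/k$, $c\in[k]$. The rows of $V$ are $v_i=b_ig_i$, with independent $b_i\sim\mathrm{Bernoulli}(\rho)$ and $g_i\sim\mathcal N(0,I_k)$. The centroids are $\mu_c=Vu_c$, and the *subspace* is $S=\{i:b_i=1\}$. We write $\alpha=n/d$ and
$$
N=n/s=\alpha/\rho
$$
for the number of samples per relevant feature.

The *proportional limit* is $d\to\infty$ at fixed $k,\rho,\alpha,\lambda$. In this limit we set
$$
\mathcal F(\lambda)=\lim\frac1s\,\mathrm{KL}(P_X\|P_W),\qquad \lambda_{\rm it}=\sup\{\lambda:\mathcal F(\lambda)=0\}.
$$
The derivative of the divergence in $\lambda$ is $\frac1{2s}\mathbb E\|\mathbb E[VU^\top|X]\|_F^2$, which is nondecreasing. Hence positive correlation with the signal is impossible below $\lambda_{\rm it}$ and possible above it. Approximate message passing (AMP) needs $\lambda>\lambda_{\rm alg}=k/\sqrt\alpha$ [1].

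We measure the error on the subspace by
$$
\mathcal E_S=\limsup_{d\to\infty}\frac1s\sum_{i=1}^d\mathbb E\,\mathrm{Var}(b_i\mid X).
$$
Without data it equals $1-\rho$. A posterior sample $\hat S$ satisfies $\mathbb E|\hat S\triangle S|\le(2\mathcal E_S+o(1))s$.

Our **main contributions** are:

- We find $\lambda_{\rm it}$ up to a factor $1+o(1)$ as $k\to\infty$, however $\rho$ depends on $k$.
- We prove that recovery of the subspace is all-or-nothing at $\lambda_{\rm it}$. This reveals a phase in which the subspace is known and the labels are not.
- When the number of clusters grows with the dimension, we find the exact exponent of the sample size needed to learn the centroids from samples too noisy to be labelled.

**Related works:** Our starting point is Miolane's matrix formula for $\mathcal F$ [3]. The large-$k$ predictions of [1, 2] were derived heuristically, using a symmetric ansatz for the overlap matrices. Banks et al. [4] bounded the dense threshold within a constant factor at fixed $\alpha$ and large $k$. Minimax rates for sparse principal subspaces [5] involve the quantity $s(k+\log(d/s))$, which agrees in order with case (a) below.

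Recent work on many clusters concerns mainly the labels. Even, Giraud and Verzelen [6, 7] give statistical and computational bounds up to constants or logarithms, including for sparse centroids. Sharp misclassification exponents are obtained in [8], and low-degree bounds for $k>d$ in [9]. Labelling requires $\lambda\gtrsim\log k$, whereas our cases (a)–(d) have $\lambda\le2\log k$.

Closest to our third result are Romanov, Bendory and Ordentlich [10]. For spherical centroids, they show that learning becomes harder than with labels once the labels cannot be decoded. Their lower bound on the excess factor in sample size is of order $\sqrt{\log k/\log\log k}$. For multi-reference alignment they also prove a polynomial lower bound at low signal [11]. In our model the factor is a power of $k$, and we obtain matching upper and lower exponents.

The boundary that appears is due to Ingster [12] and Donoho and Jin [13]. It also arises for two clusters with rare features [14], while here the rare objects are the samples of one cluster. All-or-nothing transitions are known for sparse rank-one estimation [15]. Our proofs borrow Hayashi's soft-covering bound [16] and the area method of coding theory [17]. A scalar reduction related to our Proposition 1, for priors with i.i.d. entries, appears in [18].

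## 3 Main theoretical results

In the first two results the proportional limit is taken first. Then $k\to\infty$, with $\rho\in(0,1]$ and $\alpha$ depending arbitrarily on $k$, subject to
$$
\log(e/\rho)\le A\,N^{1/3}\quad\text{for some constant }A. \tag{H}
$$
Since $\log(e/\rho)\le3\rho^{-1/3}$, this holds **for every $\rho$** whenever $\alpha$ is bounded away from zero.

**The threshold:** Define
$$
g(q)=-q-\log(1-q),\qquad f(x)=x-\frac1x-2\log x,
$$
and let $\Omega(t)\ge1$ solve $f(\Omega)=4t$. The function $\Omega$ is increasing and concave, with $\Omega(0)=1$ and $\Omega(t)\sim4t$ at infinity. For $\kappa>0$ let
$$
\Lambda_\kappa=\sup\{\lambda:\ e^{\lambda q}-1-\lambda q\le\kappa^2g(q)\ \text{ for all }q\in[0,1)\}.
$$
The Taylor coefficients of the two sides are $\lambda^j/j!$ and $\kappa^2/j$, for $j\ge2$. Comparing them gives $\Lambda_\kappa=\kappa$ for $\kappa\le2$, and $2\le\Lambda_\kappa<\kappa$ for $\kappa>2$.

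**Main theoretical result 1.** *Under* (H), *$\lambda_{\rm it}=(1+o(1))\Lambda$ as $k\to\infty$, with $\Lambda$ as follows.*

| Case | Number of clusters | $\Lambda$ |
|---|---|---|
| (a) | $k/\sqrt N\to0$ | $\dfrac{k}{\sqrt N}\,\Omega\Big(\dfrac{\log(1/\rho)}k\Big)^{1/2}$ |
| (b) | $k/\sqrt N\to\kappa\in(0,\infty)$ | $\Lambda_\kappa$ |
| (c) | $k/\sqrt N\to\infty$ and $k\le N^{3/4}$ | $\log(k^2/N)$ |
| (d) | $N^{3/4}\le k\le N$ | $2\big(\sqrt{\log N}-\sqrt{\log(N/k)}\big)^2$ |
| (e) | $k\ge N$ | the positive root of $\Lambda-\frac kN\log\big(1+\frac{N\Lambda}k\big)=2\log k$ |

Every sequence of parameters has a subsequence in one of these cases.

**What is learned at the threshold:** The next result separates the two tasks of subspace clustering.

**Main theoretical result 2.** *Fix $\varepsilon\in(0,1)$.*

1. *For all $k,\rho,\alpha$, if $\lambda<\lambda_{\rm it}$ then $\mathcal E_S=1-\rho$.*
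2. *Under* (H), *if $\lambda\ge(1+\varepsilon)\lambda_{\rm it}$ then $\mathcal E_S\to0$ as $k\to\infty$.*
3. *If $\lambda\le(2-\varepsilon)\log k$, the expected fraction of samples that any estimator labels correctly, after the best permutation of the classes, tends to zero as $k\to\infty$.*

Part 3 is the classical converse for orthogonal signalling, included for comparison with part 2.

**Growing number of clusters:** Cases (c) and (d) are not an artefact of the order of limits. For $\vartheta\in(1/2,1)$ let
$$
a^*(\vartheta)=\begin{cases}\vartheta-\frac12,&\vartheta\le\frac34,\\[2pt] (1-\sqrt{1-\vartheta})^2,&\vartheta\ge\frac34.\end{cases}
$$

**Main theoretical result 3.** *Let $n,d,s,k$ and $N=n/s$ diverge together, with*
$$
k=N^{\vartheta+o(1)},\qquad k=o(s),\qquad \log(ed/s)=N^{o(1)},\qquad\lambda=2a\log N,
$$
*for fixed $\vartheta\in(1/2,1)$ and $a>0$. Consider estimators returning unit vectors $w_1,\dots,w_k\in\mathbb R^d$.*

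1. *If $a<a^*(\vartheta)$, every estimator, even one that knows $S$, has $\frac1{ks}\sum_c\mathbb E\max_j\langle w_j,\mu_c\rangle^2\to0$.*
2. *If $a>a^*(\vartheta)$, some estimator has $\min_c\max_j\langle w_j,\mu_c\rangle/\|\mu_c\|\to1$ in probability.*

Equivalently, for $\lambda=x\log k$ with $0<x<2$, the critical sample size is
$$
n=s\,k^{2-x+o(1)}\quad\text{if }x\le\tfrac23,\qquad n=s\,k^{(2+x)^2/(8x)+o(1)}\quad\text{if }x\ge\tfrac23 .
$$

## 4 Reconstruction limits with many clusters

Fix $\alpha$, let $\rho$ be small, and increase $k$.

**Square-root regime, $1\ll k\ll\log(1/\rho)$:** Case (a) gives $\lambda_{\rm it}\sim2\sqrt{k\rho\log(1/\rho)/\alpha}$. This proves the prediction of [1], with the constant of its Appendix C.

**Linear regime, $\log(1/\rho)\ll k\le2\sqrt N$:** Here $\lambda_{\rm it}\sim k/\sqrt N=\sqrt\rho\,\lambda_{\rm alg}$. The ratio $\lambda_{\rm alg}/\lambda_{\rm it}$ therefore stops growing with $k$ and stays at $\rho^{-1/2}$. The value $k/\sqrt N$ is the threshold of PCA on the relevant features alone. Ignorance of $S$ thus costs nothing statistically, to leading order, yet accounts for the whole gap to AMP. At $k=\sqrt N$, extrapolating the square-root law would underestimate $\lambda_{\rm it}$ by a factor $\rho^{-1/4+o(1)}$.

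**Logarithmic regime, $k=N^\vartheta$ with $1/2<\vartheta<1$:** Now $\lambda_{\rm it}\sim2a^*(\vartheta)\log N$. This is the boundary for detecting that a fraction $1/k$ of $N$ standard Gaussians has been shifted by $\sqrt\lambda$ [12, 13]. Appendix D explains the coincidence. Projecting the data on one centroid shifts a fraction $1/k$ of the samples by $\sqrt\lambda$, and the search for that direction divides the effective sample size by about $s$.

**Dense-like regime, $k\gg N\log k$:** Case (e) gives $\lambda_{\rm it}\sim2\sqrt{\rho k\log k/\alpha}$. This is the law at any fixed $\rho$, and it reduces to that of [2] at $\rho=1$.

Whenever $k\le N^{1-\varepsilon}$, the ratio $\lambda_{\rm it}/(2\log k)$ stays below one. Between these two values lies a **subspace-only phase**, in which almost all relevant features can be found and almost no sample can be labelled. At fixed $\alpha$ it lies inside the region conjectured to be hard in [1].

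## 5 Scalar potential and information-theoretic threshold

Put $r=k-1$. Only the projections of the $v_i$ on $\mathbf 1^\perp\simeq\mathbb R^r$ enter the model, so we regard both priors as laws on $\mathbb R^r$. For a random vector $x$, a matrix $B\succeq0$ and $Z\sim\mathcal N(0,I_r)$, let $\psi_x(B)$ be the Kullback–Leibler divergence of the law of $B^{1/2}x+Z$ from that of $Z$. Define
$$
D(z)=\psi_u(zI),\qquad G(\gamma)=\frac1\rho\psi_v(\gamma I),\qquad R(q)=\sup_{\gamma\ge0}\Big\{\frac{r\gamma q}2-G(\gamma)\Big\}.
$$
The functions $D$ and $G$ are convex and nondecreasing, and they vanish at zero.

Let $L=H(b)/\rho$ be the entropy of the subspace per relevant feature, so that $\log(1/\rho)\le L\le\log(e/\rho)$. With $Y_\gamma=\sqrt\gamma\,v+Z$, the chain rule gives
$$
G(\gamma)=G_0(\gamma)-\frac1\rho I(b;Y_\gamma),\qquad G_0(\gamma)=\frac r2\big(\gamma-\log(1+\gamma)\big). \tag{1}
$$
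Thus $G_0-L\le G\le G_0$. Taking Legendre transforms, $R=\infty$ on $[1,\infty)$, and on $[0,1)$
$$
\frac{rq^2}4\le\frac r2g(q)\le R(q)\le\frac r2g(q)+L. \tag{2}
$$

The next three statements are proved in Appendices A and B.

**Proposition 1.** *For all $k,\rho,\alpha,\lambda$,*
$$
\mathcal F(\lambda)=\sup_{0\le q<1}\{N D(\lambda q)-R(q)\}.
$$

For $0<z\le2\log k$ let
$$
\varphi(z)=\min_{0\le t\le1}\Big\{(1-t)\log k+\frac{t(1+t)z}2\Big\}=\begin{cases}z,&z\le\frac23\log k,\\[2pt] \log k-\dfrac{(\log k-z/2)^2}{2z},&z\ge\frac23\log k.\end{cases}
$$
The minimizer is $t_z=\min\{1,\frac{\log k}z-\frac12\}$. The function $\varphi$ is concave with $\varphi(2\log k)=\log k$, so $\varphi(z)\ge z/2$. Moreover $\varphi'(z)\ge t_z/2\ge\varepsilon/8$ for $z\le(2-\varepsilon)\log k$. Hence, for all $z\le2\log k$,
$$
\varphi(z)-\varphi((1-\varepsilon)z)\ge\varepsilon^2z/16. \tag{3}
$$

**Lemma 2 (labels).** *There are absolute constants $c,z_0>0$ such that, for $k\ge5$:*

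1. *$D(z)=\frac{e^z-1-z}{2k}+O(z^2/k^2)$, uniformly for $z$ in any bounded interval.*
2. *$(1-\frac1k)\frac z2-\log k\le D(z)\le(\frac z2-\log k)_++\sqrt z+1$ for all $z\ge0$.*
3. *$D(z)\le2z^2e^{\varphi(z)}/k$ for $0<z\le2\log k$.*
4. *$D(z)\ge c\,e^{\varphi(z)}/(kz)$ for $z_0\le z\le2\log k$.*

**Lemma 3 (features).**

1. *$G(\gamma)\le(G_0(\gamma)-L)_++2+\gamma\sqrt r$ for all $\gamma\ge0$.*
2. *As $k\to\infty$, $R(q)\ge(1-o(1))\,\Omega(L/r)\,rq^2/4$, uniformly in $\rho$ and $q$.*

**Proof of Result 1.** Fix $\varepsilon\in(0,1)$ and put $\lambda_\pm=(1\pm\varepsilon)\Lambda$. We prove that for large $k$
$$
\mathcal F(\lambda_-)=0,\qquad \mathcal F(\lambda_+)\ge c\,(L+\log k). \tag{4}
$$
Here and below, $c$ denotes positive constants independent of $k$.

*Case (a).* Write $\Omega=\Omega(L/r)\sim\Omega(\log(1/\rho)/k)$, so that $r\Omega\asymp k+L$. By (H), $\Lambda^2=O(k(k+L)/N)\to0$. Lemma 2.1 then gives, uniformly in $q$,
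$$
ND(\lambda_\pm q)=(1+o(1))(1\pm\varepsilon)^2\,\Omega\,rq^2/4 .
$$
Lemma 3.2 yields $\mathcal F(\lambda_-)=0$. For $x\ge1$, the choice $q=1-1/x$ gives $xq^2-2g(q)=f(x)$. Using (2) and $L=rf(\Omega)/4$,
$$
\mathcal F(\lambda_+)\ge\frac r4\big[f((1+\varepsilon)\Omega)-f(\Omega)\big]\ge c\,r\Omega,
$$
because $f'(x)=(1-1/x)^2$.

*Case (b).* By (H), $L=o(k)$. Uniformly in $q$, (2) and Lemma 2.1 give
$$
g(q)\le\tfrac2rR(q)\le g(q)+o(1),\qquad \tfrac2rND(\lambda_\pm q)=(1+o(1))\,\kappa^{-2}(e^{\lambda_\pm q}-1-\lambda_\pm q).
$$
At $\lambda_-$ the last expression is at most $(1+o(1))(1-\varepsilon)^2g(q)$, so $\mathcal F(\lambda_-)=0$. At $\lambda_+$ it exceeds $g(q)+c$ for some fixed $q$, so $\mathcal F(\lambda_+)\ge ck$.

*Cases (c) and (d).* Again $L=o(k)$. In both cases $\Lambda\le2\log k$ solves $\varphi(\Lambda)=\log(k^2/N)$, and $\Lambda\to\infty$. By Lemma 2.3 and (3), for $q\le1$,
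$$
ND(\lambda_-q)\le2\Lambda^2e^{-\varepsilon^2\Lambda/16}\,kq^2=o(kq^2). \tag{5}
$$
With (2), this gives $\mathcal F(\lambda_-)=0$.

For the other bound, let $z=(1+\varepsilon/3)\Lambda$ and $z'=(1+2\varepsilon/3)\Lambda$. The ratio $q=z'/\lambda_+$ is a constant below one, so $R(q)=O(k)$. If $z\le2\log k$, Lemma 2.4 and (3) give $ND(z')\ge ND(z)\ge cke^{c\Lambda}/\Lambda$. If $z>2\log k$, Lemma 2.2 and $N\ge k$ give $ND(z')\ge ck\log k$. In either case $\mathcal F(\lambda_+)/k\to\infty$.

*Case (e).* Put $\sigma=k/N\ge1$ and
$$
\Theta(\lambda)=\sup_q\{\lambda q-\sigma g(q)\}=\lambda-\sigma\log(1+\lambda/\sigma).
$$
This function is convex, with $\Theta(0)=0$ and $\Theta(\Lambda)=2\log k$. By (H), $1+L=O(N)$. Lemma 2.2 and (2) give
$$
\tfrac2N\mathcal F(\lambda_+)\ge(1-\tfrac1k)\Theta(\lambda_+)-2\log k-\tfrac{2L}N\ge\varepsilon\log k,
$$
which proves the second half of (4).

For the first half, it suffices to show that $2D(z)\le(1-\frac1k)\,\sigma g(z/\lambda_-)$ for all $z<\lambda_-$. If $z\ge(2-\varepsilon)\log k$, the definition of $\Theta(\Lambda)$ gives
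$$
\sigma g(z/\lambda_-)\ge\frac z{1-\varepsilon}-2\log k\ge(z-2\log k)_++\frac{\varepsilon z}2,
$$
and Lemma 2.2 concludes. If $z<(2-\varepsilon)\log k$, Lemma 2.3 and (3) give $D(z)\le2z^2k^{-c}$. On the other side, $\Theta(\Lambda)\ge\frac{\Lambda^2}{2(\sigma+\Lambda)}$ implies $\Lambda^2=O(\sigma\log^2k)$. Therefore $\sigma g(z/\lambda_-)\ge cz^2/\log^2k$, which dominates. ∎

## 6 Conclusion

We have determined the information-theoretic threshold of the sparse Gaussian mixture for many clusters and arbitrary sparsity. The two square-root laws previously predicted are separated by a linear regime and a logarithmic one. Throughout, the threshold is the point at which the whole subspace becomes identifiable.

These results are statistical. Our estimators are not efficient, and we prove no computational lower bound. Results 1 and 2 take the dimension to infinity first, and only the logarithmic regime is treated in a joint limit. Extending the other cases, and removing the condition $k=o(s)$ from Result 3, are natural next steps.

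# Appendix

## A Reducing the potential

We use two published facts. First, Theorem 2 of [3] applies to priors on $\mathbb R^r$ with finite second moments and invertible covariances. Ours have covariances $I/k$ and $\rho I$. After rescaling the variables, the theorem reads
$$
\mathcal F(\lambda)=\sup_{Q\succeq0}\inf_{\Gamma\succeq0}\Big\{N\psi_u(\lambda Q)+\frac1\rho\psi_v(\Gamma)-\frac12\operatorname{Tr}(\Gamma Q)\Big\}. \tag{6}
$$
Second, $\psi_x$ is convex with gradient $\frac12M(B)$, where $M(B)=\mathbb E[\hat x\hat x^\top]$ and $\hat x=\mathbb E[x\mid B^{1/2}x+Z]$ [3, 19]. By data processing, $M$ is nondecreasing in the semidefinite order.

We claim that for either prior, if $B$ has eigenvalues $\beta_1,\dots,\beta_r$, then
$$
\psi_x(B)\le\frac1r\sum_{i=1}^r\psi_x(\beta_iI). \tag{7}
$$
Both priors are invariant under permutations of the classes, which act irreducibly on $\mathbf 1^\perp$. Hence $M(tI)=m(t)I$ for a scalar $m(t)$, and $\psi_x(\beta I)=\frac r2\int_0^\beta m$.

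Let $B_t$ be $B$ with its eigenvalues capped at $t$, and let $P_t$ project on the eigenvectors of $B$ with eigenvalue above $t$. Since $B_t\preceq tI$,
$$
\frac{d}{dt}\psi_x(B_t)=\frac12\operatorname{Tr}\big(P_tM(B_t)\big)\le\frac{m(t)}2\,\#\{i:\beta_i>t\}.
$$
Integrating in $t$ proves (7).

Now let $Q$ have eigenvalues $q_i$, and restrict the infimum in (6) to matrices $\Gamma$ diagonal in the same basis. By (7), the infimum is at most $\frac1r\sum_i[ND(\lambda q_i)-R(q_i)]$. This proves "$\le$" in Proposition 1.

For "$\ge$", take $Q=qI$. Averaging $\Gamma$ over class permutations preserves its trace, makes it scalar, and does not increase the convex function $\psi_v$. The infimum is therefore $ND(\lambda q)-R(q)$. ∎

## B Analysis of the two scalar channels

**Proof of Lemma 2.** Let $\tilde D(z)$ be the divergence of $y=\sqrt z\,e_c+Z$ from $Z$ in $\mathbb R^k$, with $c$ uniform. Splitting off the direction $\mathbf 1$ gives $\tilde D(z)=D(z)+z/(2k)$. The likelihood ratio is $\frac1k\sum_ce^{\sqrt zy_c-z/2}$.

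*Part 1.* Under pure noise, write the likelihood ratio as $1+\delta$. Then $\delta$ is an average of $k$ centred i.i.d. variables, and for bounded $z$
$$
\mathbb E\delta^2=\frac{e^z-1}k,\qquad \mathbb E\delta^3=\frac{e^{3z}-3e^z+2}{k^2}=O\Big(\frac{z^2}{k^2}\Big),\qquad\mathbb E\delta^4=O\Big(\frac{z^2}{k^2}\Big).
$$
Take expectations in $(1+\delta)\log(1+\delta)=\delta+\delta^2/2-\delta^3/6+O(\delta^4)$, which holds uniformly for $\delta\ge-1$.

*Part 2.* The lower bound follows from $D(z)=\frac z2\|u\|^2-I(u;\sqrt zu+Z)$. For the upper bound, apply Jensen's inequality to the $k-1$ coordinates without signal. With $\xi\sim\mathcal N(0,1)$,
$$
D(z)\le\tilde D(z)\le\mathbb E\log\big(1+e^{z/2+\sqrt z\xi}/k\big). \tag{8}
$$
Then use $\log(1+e^x)\le x_++\log2$.

*Part 3.* For $z\le1$ we have $\varphi(z)=z$. Bound $D$ by the $\chi^2$-divergence. With $u'$ an independent copy of $u$,
$$
D(z)\le\mathbb Ee^{z\langle u,u'\rangle}-1\le\tfrac12z^2e^z\,\mathbb E\langle u,u'\rangle^2\le\frac{z^2e^z}{2k}.
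$$
For $z\ge1$ we follow [16] and insert $\log(1+x)\le x^t/t$ in (8). This gives $D(z)\le t^{-1}k^{-t}e^{t(1+t)z/2}$ for $0<t\le1$. Take $t=\max\{t_z,1/z\}$. The quadratic defining $\varphi$ then exceeds its minimum by at most $1/(2z)$, so $D(z)\le2ze^{\varphi(z)}/k$.

*Part 4.* Let $\bar\Phi$ be the Gaussian upper tail and put $t=t_z$. Let $T$ count the coordinates of $y$ above $(1+t)\sqrt z$. Under pure noise, $T$ is binomial with parameters $k$ and $p=\bar\Phi((1+t)\sqrt z)\le e^{-(1+t)^2z/2}$. For $z\ge z_0$, the signal increases its mean by
$$
\Delta=\bar\Phi(t\sqrt z)-p\ge c\,e^{-t^2z/2}/\sqrt z .
$$
The variational formula for the divergence, applied to $\theta T$ with $0\le\theta\le1$, gives
$$
\tilde D(z)\ge\theta\Delta-kp(e^\theta-1-\theta)\ge\theta\Delta-kp\,\theta^2 .
$$
Optimizing, $\tilde D(z)\ge\frac14\min\{\Delta,\Delta^2/(kp)\}$.

If $t=1$, then $e^{-z/2}\ge e^z/k$, and both terms are at least $ce^z/(kz)$. If $t<1$, then $\log k=(t+\frac12)z$, and both are at least $ce^{-t^2z/2}/z=ce^{\varphi(z)}/(kz)$. Since $\varphi(z)\ge z/2$, subtracting $z/(2k)$ only changes the constant when $z_0$ is large. ∎

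**Proof of Lemma 3.** Write $L_0=\log(1/\rho)$. Let $\ell$ be the density of $P_1=\mathcal N(0,(1+\gamma)I_r)$ with respect to $P_0=\mathcal N(0,I_r)$. By Jensen's inequality $\mathbb E_0\log(1-\rho+\rho\ell)\le0$, so
$$
G(\gamma)\le\mathbb E_1\log(1-\rho+\rho\ell). \tag{9}
$$
Under $P_1$ we have $\log\ell=\frac\gamma2\chi_r^2-\frac r2\log(1+\gamma)$, with mean $G_0(\gamma)$ and variance $r\gamma^2/2$. Bounding (9) by $\log2+\mathbb E_1(\log\ell-L_0)_+$ proves part 1.

For part 2, put $\Omega=\Omega(L/r)$. By the definition of $R$, it suffices to show that, uniformly in $\gamma$,
$$
G(\gamma)\le(1+o(1))\frac{r\gamma^2}{4\Omega}. \tag{10}
$$
We may pass to subsequences. If $L/r\to0$, then $\Omega\to1$ and (10) follows from $G\le G_0\le r\gamma^2/4$.

Otherwise assume $L\ge cr$, so that $r/\Omega\asymp r^2/L$. Put $\gamma_1=L_0/(2r)$ and consider three ranges.

- Let $\gamma\ge\gamma_1$. The function $G_0(\gamma)-r\gamma^2/(4\Omega)$ is maximal at $\gamma=\Omega-1$, where it equals $rf(\Omega)/4=L$. By part 1,
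$$
\frac{G(\gamma)}{\gamma^2}\le\frac r{4\Omega}+\frac2{\gamma_1^2}+\frac{\sqrt r}{\gamma_1}=\frac r{4\Omega}+o\Big(\frac{r^2}L\Big).
$$
- Let $1/2<\gamma<\gamma_1$. Use $\log(1+x)\le x^t/t$ in (9) with $t=1/(2\gamma)$. Since $\mathbb E_1\ell^t\le(1-t\gamma)^{-r/2}\le e^{rt\gamma}$, we get $G(\gamma)\le2\gamma e^{-L_0/(4\gamma)}\le8\gamma^2/L_0$.
- Let $\gamma\le\min\{1/2,\gamma_1\}$. By (9), $G(\gamma)\le\rho[(1-\gamma^2)^{-r/2}-1]\le\rho r\gamma^2e^{r\gamma^2}\le\rho^{3/4}r\gamma^2$.

In the last two ranges $G(\gamma)/\gamma^2=o(r^2/L)$. This proves (10). ∎

## C Recovering the subspace

We prove Result 2. Whenever rows are added or removed, $n$ and the amplitude $\sqrt{\lambda/s}$ are kept fixed. A change of $o(d)$ rows does not affect the limits, because each row adds $O(1)$ to the divergence.

**Part 1.** Let $X_j$ be the $j$-th row of the data, and let
$$
\Delta_j=\mathbb E\,\mathrm{KL}\big(P_{X_j|X_1,\dots,X_{j-1}}\,\big\|\,\mathcal N(0,I_n)\big).
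$$
By exchangeability and convexity, $\Delta_j$ is nondecreasing. Choose $\eta>0$ with $(1+\eta)\lambda<\lambda_{\rm it}$. The model with $(1+\eta)d$ rows has parameters $N/(1+\eta)$ and $(1+\eta)\lambda$. By Proposition 1, its divergence $\sum_j\Delta_j$ is $o(d)$. Hence $\Delta_d\to0$.

The conditional law of $X_d$ is $(1-\rho)\mathcal N(0,I_n)+\rho P'$, where $P'$ is its conditional law given also $b_d=1$. By Pinsker's inequality, the expected total variation distance between $P'$ and $\mathcal N(0,I_n)$ vanishes. So $b_d$ is asymptotically independent of $X$, and $\mathcal E_S=1-\rho$.

**Part 2.** We may assume $\rho<1$, and pass to a subsequence lying in one case of Result 1.

*Step 1: the conditional entropy is small.* Let $h=\lim_{d}H(S|X)/s$. We claim that $h=o(1+L)$ whenever $\lambda\ge(1+\varepsilon)\Lambda$.

Given $S$, the relevant rows form a dense model with the same $N$. Write $\mathcal F_0$ for its limiting divergence. Then $I(S;X)/s\to\mathcal F_0-\mathcal F$, so $h=L+\mathcal F-\mathcal F_0$.

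Let $C(\gamma)=\sup_{q\ge0}\{r\gamma q/2-ND(\lambda q)\}$. This function is nonnegative, lower semicontinuous, and infinite for large $\gamma$. In Proposition 1, write $ND(\lambda q)$ as the Legendre transform of $C$ and exchange the suprema:
$$
\mathcal F=\max_{\gamma\ge0}\{G(\gamma)-C(\gamma)\},\qquad\mathcal F_0=\max_{\gamma\ge0}\{G_0(\gamma)-C(\gamma)\}.
$$
Let $\hat\gamma$ attain the first maximum. By (1) and (4),
$$
h\le L+G(\hat\gamma)-G_0(\hat\gamma)=\frac1\rho H(b\mid Y_{\hat\gamma}),\qquad G(\hat\gamma)\ge\mathcal F\ge c(L+\log k).
$$

Suppose $L$ is bounded. Then $\rho$ is bounded below and $r\hat\gamma^2\ge4G(\hat\gamma)\to\infty$. Thresholding $\|Y_{\hat\gamma}\|^2$ recovers $b$ with vanishing error, so $h\to0$ by Fano's inequality.

Suppose $L\to\infty$, and let $\gamma_0$ solve $G_0(\gamma_0)=L$. Since $G_0(\gamma)\ge\frac{r\gamma^2}{4(1+\gamma)}$, we have $\gamma_0\le4L/r+2\sqrt{L/r}$. Lemma 3.1 gives $G(\gamma_0)=o(L)$, and therefore $\hat\gamma\ge\gamma_0$. By data processing, $h\le\rho^{-1}H(b|Y_{\gamma_0})=G(\gamma_0)=o(L)$. This proves the claim.

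*Step 2: from entropy to error.* A small entropy does not by itself exclude several distant candidates for $S$. We therefore apply Step 1 to a sparser model and use an area argument. Let
$$
p_0=(\rho/e)^{\varepsilon},\qquad \frac{\rho^+}{1-\rho^+}=p_0\,\frac\rho{1-\rho}.
$$
Let $X^+$ have density $\rho^+$, support $S^+$, and $\lfloor(d-d^{2/3})\rho/\rho^+\rfloor$ rows. It has the same limiting $N$ and $\lambda$ as $X$.

Since $\rho^+\ge p_0\rho$, condition (H) still holds. By concavity of $\Omega$, the value of $\Lambda$ grows by a factor at most $\sqrt{1+\varepsilon}+o(1)$. Step 1 thus applies with $\varepsilon/4$ in place of $\varepsilon$:
$$
\lim_d\frac1sH(S^+|X^+)=o\big(\log(e/\rho)\big). \tag{11}
$$

Now flag each irrelevant row independently with probability $1-p$. Let $\mathcal H(p)$ be the entropy of $S^+$ given $X^+$ and the flags. Let $\mathcal V(p)$ be the sum of the expected conditional variances of the $b_i$. It is nondecreasing in $p$, because flags can be erased at random. We claim that
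$$
p\,\mathcal H'(p)\ge\mathcal V(p). \tag{12}
$$

Give row $i$ its own parameter $p_i$. By the chain rule, $\mathcal H$ depends on $p_i$ only through the conditional entropy of $b_i$. Let $\pi$ be the probability that $b_i=1$ given $X^+$ and the other flags, and put $x=p_i(1-\pi)$. That entropy is the expectation of
$$
(\pi+x)\log(\pi+x)-\pi\log\pi-x\log x .
$$
Applying $p_i\partial_{p_i}$ gives $x\log(1+\pi/x)\ge\pi x/(\pi+x)$. The right side averages to the expected conditional variance of $b_i$. Summing over $i$ proves (12), and integrating gives
$$
H(S^+|X^+)=\mathcal H(1)\ge\log(1/p_0)\,\mathcal V(p_0).
$$

At $p=p_0$, the unflagged rows form the original model, with density $\rho$. With high probability their number lies in $[d-2d^{2/3},d]$. Removing rows can only increase the error on each remaining row, so
$$
\mathcal V(p_0)\ge(1-o(1))\sum_{i\le d}\mathbb E\,\mathrm{Var}(b_i|X).
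$$
Since $\log(1/p_0)=\varepsilon\log(e/\rho)$, (11) gives $\mathcal E_S\to0$.

**Part 3.** Reveal $V$. With high probability $\|V\|_{\rm op}^2\le(1+o(1))s$. Each sample can then be simulated from $\sqrt{\lambda'}e_c+Z$, with $\lambda'=(1+o(1))\lambda$. Its label is guessed correctly with probability at most $\mathbb P(\sqrt{\lambda'}+Z_1>\max_{c\ge2}Z_c)$. This vanishes as $k\to\infty$, since the maximum is $(1+o(1))\sqrt{2\log k}$.

Given $(V,X)$ the labels are independent. Hoeffding's inequality and a union bound therefore handle the $k!=e^{o(n)}$ permutations. ∎

## D Growing number of clusters

We prove Result 3. Since $k=o(s)$, standard binomial and Gaussian singular value bounds show the following. For each fixed $\varepsilon>0$, with probability at least $1-e^{-cs}$,
$$
|S|\le2s,\qquad\|V^\top V/s-I_k\|_{\rm op}\le\varepsilon .
$$
Note also that $\Lambda=(2a^*(\vartheta)+o(1))\log N$ in cases (c) and (d).

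**Impossibility.** Given $V$, the samples are i.i.d. with some law $P_V$. By data processing,
$$
I(V;X|S)\le n\,\mathbb E\,\mathrm{KL}\big(P_V\|\mathcal N(0,I_d)\big)\le n\,\mathbb E\,D\big(\lambda\|V\|_{\rm op}^2/s\big).
$$
Choose $\varepsilon$ with $(1+\varepsilon)\lambda\le(1-\varepsilon)\Lambda$. By (5), which involves only the function $D$, the event above contributes $o(ks)$. Its complement contributes $O(n\lambda e^{-cs/2})=o(1)$, by $D(z)\le z/2$ and the Cauchy–Schwarz inequality.

Let $V^c$ be the columns of $V$. Given $S$ they are independent, and $\mathbb E\,e^{\langle w,V^c\rangle^2/4}\le\sqrt2$ for each fixed unit vector $w$. The variational formula for mutual information gives
$$
\frac14\sum_c\mathbb E\max_j\langle w_j,V^c\rangle^2\le I(V;X|S)+k\log(\sqrt2\,k)=o(ks).
$$
Since $\mathbb E\|\mu_c-V^c\|^2=s/k$, part 1 follows.

**The estimator.** Adding noise lowers $\lambda$, so we may assume $a^*(\vartheta)<a<1$. Put
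$$
\beta=\min\{4a,1\},\qquad\tau=\sqrt{2\beta\log N},\qquad E(x)=\vartheta+(\sqrt\beta-x\sqrt a)^2 .
$$
We have $E(1)<(1+\beta)/2$. Indeed, this reads $a>\vartheta-\frac12$ if $a\le\frac14$, and $(1-\sqrt a)^2<1-\vartheta$ if $a>\frac14$. Each follows from $a>a^*(\vartheta)$. Fix $\delta\in(0,1/100)$ with $E(1-\delta)<(1+\beta)/2$.

Let $x_\nu$ be the columns of $X$. For each $2s$-sparse unit vector $w$, compute the excess of large projections
$$
\hat e(w)=\frac1n\#\{\nu:\langle w,x_\nu\rangle>\tau\}-\bar\Phi(\tau).
$$
Accept $w$ if $\hat e(w)\ge N^{-E(1-\delta)}$. Return a maximal subset of the accepted vectors with pairwise distances at least one.

**The mean of the statistic.** Condition on $V$, with $|S|\le2s$ and $\|V^\top V/s-I_k\|_{\rm op}=o(1)$. Put $m_c=\sqrt{\lambda/s}\,\langle w,\mu_c\rangle$ and $\bar m=\max_cm_c$. Then
$$
\sum_cm_c=0,\qquad\sum_cm_c^2\le(1+o(1))\lambda,\qquad0\le\bar m\le\tau-1 .
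$$
With $\phi$ the standard Gaussian density,
$$
e(w):=\mathbb E[\hat e(w)|V]=\frac1k\sum_c\omega(m_c),\qquad\omega(m)=\bar\Phi(\tau-m)-\bar\Phi(\tau)-m\phi(\tau).
$$
We have $\omega(0)=\omega'(0)=0$, and $\omega''(m)=(\tau-m)\phi(\tau-m)$ is positive and increasing for $m\le\tau-1$. Hence $\omega(\bar m)/k\le e(w)\le\lambda\,\omega''(\bar m)/k$. It follows that, uniformly in $w$ and $c$,
$$
0\le e(w)\le N^{-E(\bar m/\sqrt\lambda)+o(1)},\qquad e(\mu_c/\|\mu_c\|)\ge N^{-E(1)-o(1)}. \tag{13}
$$

**The fluctuations.** We use the relative deviation inequalities of Vapnik and Chervonenkis [20, Theorem 5.1]. They imply the following. If a class of sets induces at most $\mathcal S$ subsets on any $2n$ points, then with probability at least $1-e^{-s}$ the empirical and true probabilities of all its sets satisfy
$$
|\hat P-P|\le C\big(\sqrt{P\zeta}+\zeta\big),\qquad\zeta=(\log\mathcal S+s)/n,
$$
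for an absolute constant $C$.

For half-spaces with $2s$-sparse normals, Sauer's lemma and a union over supports give $\log\mathcal S=O(s\log(ed/s)+s\log N)$. Thus $\zeta=N^{-1+o(1)}$. Here $P=\bar\Phi(\tau)+e(w)$, with $\bar\Phi(\tau)\le N^{-\beta}$ and $\beta\le1$. Therefore, for all $w$ at once,
$$
|\hat e(w)-e(w)|\le\tfrac12e(w)+N^{-(1+\beta)/2+o(1)}. \tag{14}
$$

By (13) and (14), every normalized centroid is accepted, and every accepted $w$ has $\bar m/\sqrt\lambda\ge1-\delta-o(1)$. Each accepted vector thus lies within $2\sqrt\delta$ of a normalized centroid. The normalized centroids are at mutual distance $\sqrt2+o(1)$, so the output contains exactly one vector near each of them. Letting $\delta$ tend to zero slowly proves part 2. ∎
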